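# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONVERGENCE RATE OF DEPENDENT BOOTSTRAPPED MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volodin, Ordóñez Cabrera, and Hu gave sufficient conditions for the deviation probabilities of the dependent bootstrapped mean to decay faster than every power of the sample size. We replace them by two explicit conditions on order statistics that are necessary and sufficient, for arbitrary data, resample sizes, numbers of copies, and norming constants. We also prove a three-series criterion for each individual rate. For identically distributed data, resample size $n$, normalization $n^{1/\alpha}$ with $0<\alpha<2$, and $k(n)\ge2$ copies subject to a mild regularity assumption, we find the exact integrability conditions, both under pairwise independence and when the joint distribution is unrestricted.

**Key words.** dependent bootstrap, complete convergence, sampling without replacement, two-sided tail estimates, order statistics

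## 1. Introduction

This paper determines when a complete convergence theorem of Baum–Katz type holds for dependent bootstrapped means.

Let $\{X_n,n\ge1\}$ be arbitrary random variables on $(\Omega,\mathcal F,\mathbf P)$, with sample means $\overline X_n$. Efron's bootstrap [6] draws $m(n)$ times with replacement from $X_1(\omega),\dots,X_n(\omega)$. The dependent bootstrap of Smith and Taylor [18] draws $m(n)$ times without replacement from an urn holding $k(n)$ copies of each observation. We regard Efron's scheme as the case $k(n)=\infty$. Denote the draws by $\widehat X^{(\omega)}_{n,j}$. For positive constants $a_n$ put

$$Q_n(\varepsilon)=\mathbf P\Big\{\Big|\frac1{m(n)}\sum_{j=1}^{m(n)}\widehat X^{(\omega)}_{n,j}-\overline X_n(\omega)\Big|\ge\varepsilon a_n\Big\},$$

where $\omega$ is fixed and only the draws are random. The property under study is

$$\sum_{n}n^rQ_n(\varepsilon)<\infty\quad\text{for all real }r\text{ and all }\varepsilon>0.\tag{1}$$

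Volodin, Ordóñez Cabrera, and Hu [19] proved that (1) holds almost surely (a.s.) if

$$\text{(i)}\ \ \frac{\log n}{m(n)a_n}\max_{i\le n}|X_i|\to0\ \text{ a.s.},\qquad\text{(ii)}\ \ \frac{\log n}{n\,m(n)a_n^2}\sum_{i\le n}X_i^2\to0\ \text{ a.s.}$$

For variables distributed as $X$, with $m(n)=n$, $a_n=n^{1/\alpha-1}$, and $0<\alpha<2$, they deduced (1) from $\mathbf E(|X|\log|X|)^\alpha<\infty$. (In moment conditions we evaluate logarithms at $\max\{|X|,16\}$.)

Their theorem extends one of Li, Rosalsky, and Ahmed [12] for Efron's scheme, which rests on an inequality of Mikosch [13]. For further work on that scheme see Csörgő [4] and the survey [5]. For the dependent bootstrap, Ahmed, Li, Rosalsky, and Volodin [1] estimated the deviation probabilities for stochastically dominated observations. Rosalsky and Wu [15] obtained complete convergence for independent, identically distributed observations from a theorem on negatively quadrant dependent arrays. We know of no earlier necessary and sufficient condition for (1) in the dependent bootstrap.

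Such a condition requires matching upper and lower tail bounds. For independent summands these are due to Montgomery-Smith [14], Hahn and Klass [8], and Hitczenko and Montgomery-Smith [9]. For sampling without replacement, upper bounds were given by Hoeffding [10], Serfling [16], and Bardenet and Maillard [2]. Shekhar and Ramdas [17] recently obtained matching bounds for confidence intervals when the number of distinct population values is small compared with the logarithm of the inverse error probability. Here all $n$ observations may be distinct, and a few of them may dominate the sum.

Our results are as follows. Theorem 1 characterizes (1) by weakened forms of (i) and (ii), in which the number of copies appears explicitly. Theorem 2 characterizes the convergence, for all $\varepsilon>0$, of $\sum\rho_nQ_n(\varepsilon)$ for any given weights $\rho_n\ge0$. Neither theorem makes any assumption on the data.

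Two corollaries give the exact integrability conditions when $m(n)=n$, $a_n=n^{1/\alpha-1}$, and $k(n)\ge2$ satisfies the regularity condition (5) below. The table shows the two extreme regimes. Its last column is the condition for (1) to hold a.s. for every sequence whose terms are distributed as $X$.

| $k(n)$ | $\alpha$ | Pairwise independent data | Every joint distribution |
|---|---|---|---|
| bounded | $(0,1)$ | $\mathbf E\lvert X\rvert^\alpha<\infty$ | the same |
| bounded | $1$ | $\mathbf E\lvert X\rvert<\infty$ | $\mathbf E\lvert X\rvert\log\log\lvert X\rvert<\infty$ |
| bounded | $(1,2)$ | $\mathbf E\lvert X\rvert^\alpha<\infty$ and $x^\alpha(\log x)^{\alpha-1}\mathbf P\{\lvert X\rvert>x\}\to0$ | $\mathbf E\lvert X\rvert^\alpha(\log\lvert X\rvert)^{\alpha-1}<\infty$ |
| at least $c\frac{\log n}{\log\log n}$ | $(0,2)$ | $\mathbf E\big(\frac{\lvert X\rvert\log\lvert X\rvert}{\log\log\lvert X\rvert}\big)^\alpha<\infty$ | the same |

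Thus the moment assumption of [19] can be weakened in each of these cases. Our claim of novelty concerns finite $k(n)$. Efron's scheme is included at no extra cost, but for it tail formulas of another form are available in [8], [9], and we have not compared our corollaries with the full text of [4].

Section 2 reduces the problem to a sum with random signs. Section 3 contains the tail estimates, and Section 4 the theorems and corollaries.

## 2. Dependent bootstrap and its symmetrization

If $m(n)=nk(n)$, the whole urn is drawn and $Q_n(\varepsilon)=0$. Such indices are omitted from all series and limits. Fix $n$, write $m=m(n)$ and $k=k(n)$, and put

$$N=nk,\qquad\mu=\mu_n=\min\{m,N-m\},\qquad\nu=\nu_n=\mu/n.$$

Then $1\le\mu\le N/2$ and $1/n\le\nu\le k/2$.

For $v\in\mathbb R^n$, consider an urn with $k$ balls of value $v_i$ for each $i$. Let $\xi_1,\xi_2,\dots$ be the values of successive draws without replacement (with replacement if $k=\infty$). Let $\eta_1,\eta_2,\dots$ be independent symmetric signs, independent of the draws. Define

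$$S(v)=\sum_{j=1}^\mu\xi_j-\nu\sum_{i=1}^nv_i,\qquad T(v)=\sum_{j=1}^\mu\eta_j(\xi_j-\xi_{\mu+j}).$$

The same balls are drawn for every $v$, so $S$ is linear in $v$. For $t>0$, let $v^{[t]}$ have coordinates $\max\{-t,\min\{v_i,t\}\}$.

**Proposition 1.** *For any real $\theta$ and $v=(X_i(\omega)-\theta)_{i\le n}$,*
$$Q_n(\varepsilon)=\mathbf P\{|S(v)|\ge\varepsilon m a_n\}.$$

*Proof.* The centered sum does not depend on $\theta$. If $m>N/2$, it is the negative of the centered sum of the $N-m$ balls left in the urn, and these form a uniform sample of size $\mu$. ∎

We shall often use Hoeffding's comparison theorem [10, Theorem 4]: the expectation of a continuous convex function of a sum drawn without replacement is at most its value under sampling with replacement. In particular, this applies to variances and exponential moments. For lower bounds we use the following form of the classical double-sample symmetrization.

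**Proposition 2.** *For all $v\in\mathbb R^n$ and $x,t>0$,*
$$\mathbf P\{|T(v)|\ge2x\}\le2\mathbf P\{|S(v)|\ge x\},\qquad\mathbf P\{|T(v^{[t]})|\ge x\}\le2\mathbf P\{|T(v)|\ge x\}.$$

*Proof.* Interchanging draws $j$ and $\mu+j$ preserves the joint law. Hence $T(v)$ is distributed as $\sum_{j\le\mu}(\xi_j-\xi_{\mu+j})$, a difference of two variables each distributed as $S(v)$. This gives the first inequality.

Kahane's contraction principle [11, Theorem 4.4] states that $\mathbf P\{|\sum\eta_jd_j'|\ge x\}\le2\mathbf P\{|\sum\eta_jd_j|\ge x\}$ whenever $|d'_j|\le|d_j|$. Truncation does not increase distances, so the second inequality follows by conditioning on the draws. ∎

We now define the quantity that measures the deviations of $S(v)$. Let $v_1^*\ge\dots\ge v_n^*$ be the ordered values of $|v_1|,\dots,|v_n|$. For $u\ge1$ put

$$g(x)=\frac{u}{\log(e+u/(\nu x))},\qquad w_j=\min\{kj,\ \mu,\ g(j)\},$$

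$$A(v,u)=\max_{j\le n}\frac{w_j}{j}\sum_{i\le j}v_i^*,\qquad B(v,u)=\Big(u\nu\sum_{u/\nu<j\le n}(v_j^*)^2\Big)^{1/2},\qquad D=\max\{A,B\}.$$

The function $g$ is increasing and bounded by $u$. For $0<x\le y$ and $a>0$ we have $\log(e+a/x)\le\log(y/x)+\log(e+a/y)$. Therefore

$$g(y)\le g(x)\big(1+\log(y/x)\big),\qquad0<x\le y.\tag{2}$$

In particular, $g(x)/x$ is nonincreasing. The definitions also give

$$D(v,Ku)\le KD(v,u),\qquad K\ge1.\tag{3}$$

Call $v$ *balanced* if at most $n/2$ of its coordinates are positive and at most $n/2$ are negative. Subtracting a median makes any vector balanced, and truncation preserves this property.

## 3. Some technical lemmas

In Lemmas 1–5, $c$ and $C$ denote positive absolute constants that may change from line to line. We prove these lemmas for finite $k$. Lemmas 1, 2, 4, and 5 then hold for $k=\infty$ as well. Indeed, for fixed $n$ and $m$, the numbers $\mu$ and $w_j$ do not depend on $k\ge2m$, and the law of the first $2m$ draws converges in total variation as $k\to\infty$.

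We start with the upper bound. The division into large and small coordinates follows [14], and the exponential moment computation is modeled on [9, Lemma 5.2].

**Lemma 1.** *For all $v\in\mathbb R^n$ and $u\ge1$,*
$$\mathbf P\{|S(v)|>25D(v,u)\}\le3e^{-u}.$$

*Proof.* Assume $|v_i|=v_i^*$, and put $\ell=\min\{n,\lfloor u/\nu\rfloor\}$. Write $v=v'+v''$, where $v'$ retains the first $\ell$ coordinates.

Let $y_i=\frac12\log(e+u/(\nu i))$ for $i\le\ell$, and $y_i=0$ otherwise. Let $R$ and $Z$ be the sums of the values $|v_i'|$ and $y_i$, respectively, over the $\mu$ drawn balls. We divide the indices $i\le\ell$ into three classes.

- Those with $w_i=ki$ contribute at most $k\sum_{i\le j}v_i^*\le A$ to $R$, where $j$ is the largest of them.
- Those with $w_i=\mu$ have $v_i^*\le A/\mu$, so they contribute at most $A$.
- The others have $v_i^*\le A/g(i)=2Ay_i/u$.

Thus $R\le2A+2AZ/u$. For $i\le\ell$ we have $e^{y_i}\le2\sqrt{u/(\nu i)}$, so Hoeffding's comparison yields

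$$\mathbf Ee^Z\le\exp\Big\{\nu\sum_{i\le\ell}e^{y_i}\Big\}\le\exp\{4\sqrt{u\nu\ell}\}\le e^{4u}.$$

Hence $\mathbf EZ\le4u$ and $\mathbf P\{Z>5u\}\le e^{-u}$. With probability at least $1-e^{-u}$ we therefore have $|S(v')|\le R+\mathbf ER\le22A$.

If $\ell=n$, the proof is complete. Otherwise $j=\ell+1$ satisfies $\nu j>u$. Then $kj>u$, $\mu>u$, and $g(j)\ge u/2$, whence $v_j^*\le2A/u$. The centered summands of $S(v'')$ are thus bounded by $4A/u$, and their variances sum to at most $B^2/u$. Bernstein's inequality [3, Theorem 2.10] is derived from a bound on exponential moments, so it applies by Hoeffding's comparison. It gives

$$\mathbf P\{|S(v'')|>\sqrt2B+4A/3\}\le2e^{-u}.$$

Finally, $22+\sqrt2+4/3<25$. ∎

The next two lemmas describe two ways in which a large deviation can occur. In the first, many small values cooperate. Its last step is the blocking argument of [14].

**Lemma 2.** *Let $v$ be balanced, $\tau>0$, and $u\ge1/16$. If $\sigma^2:=\nu\sum_i\min\{v_i^2,\tau^2\}\ge u\tau^2$, then*
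$$\mathbf P\{|T(v)|\ge c\sigma\sqrt u\}\ge ce^{-u}.$$

*Proof.* By Proposition 2 we may assume $v=v^{[\tau]}$. Balance and the Cauchy–Schwarz inequality give

$$|\mathbf E\xi_1|\le\max\{\mathbf E\xi_1^+,\mathbf E\xi_1^-\}\le(\mathbf E\xi_1^2/2)^{1/2}.$$

Put $d_j=\xi_j-\xi_{\mu+j}$ and $R=\sum_{j\le\mu}d_j^2$. Distinct draws have nonpositive covariance, so $\mathbf ER\ge2\mu\operatorname{Var}\xi_1\ge\sigma^2$. Also $R\le2U$, where $U=\sum_{j\le2\mu}\xi_j^2$, and

$$\mathbf EU^2\le4\sigma^4+2\tau^2\sigma^2\le36\sigma^4.$$

By the Paley–Zygmund inequality, $\mathbf P\{R\ge\sigma^2/2\}\ge1/576$. Condition on draws in this event.

The fourth moment of a sum with random signs is at most three times its squared variance. Hence the Paley–Zygmund inequality and symmetry give, for every index set $I$,

$$\mathbf P\Big\{\sum_{j\in I}\eta_jd_j\ge\frac12\Big(\sum_{j\in I}d_j^2\Big)^{1/2}\Big\}\ge\frac3{32}.$$

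For $u<16$, take $I=\{1,\dots,\mu\}$.

For $u\ge16$, use $d_j^2\le4\sigma^2/u$ to select successively $p=\lfloor u/16\rfloor$ disjoint sets, on each of which $\sum d_j^2$ lies in $[4\sigma^2/u,8\sigma^2/u]$. With probability at least $\frac12(3/32)^p\ge\frac12e^{-u}$, each set contributes at least $\sigma/\sqrt u$ and the remaining sum is nonnegative. In that case $T(v)\ge\sigma\sqrt u/32$. ∎

In the second way, unusually many large values are drawn.

**Lemma 3.** *Let $k<\infty$ and let $v$ be balanced. Let $G$ be a set of $\gamma$ balls whose values are all positive or all negative. Let $1\le s\le\min\{\gamma,\mu\}$ be an integer, and let $x$ be the sum of the $s$ smallest moduli in $G$. Then*
$$\mathbf P\{|T(v)|\ge x\}\ge\Big(e^{-6}\min\Big\{1,\frac{2\nu\gamma}{ks}\Big\}\Big)^s.$$

*Proof.* Assume the values in $G$ are positive. Then $\gamma\le N/2$, and the number $f$ of nonpositive balls is at least $N/2$. Put $p=\min\{\mu,\lfloor sN/\gamma\rfloor\}\ge s$.

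Call $j\le p$ *good* if draw $j$ lies in $G$ and draw $\mu+j$ is nonpositive. Let $Z$ count the good indices, and put $Y=\binom Zs$. Falling factorials satisfy $(a)_s\ge(a/e)^s$ for integers $a\ge s$. Hence

$$\mathbf EY=\binom ps\frac{(\gamma)_s(f)_s}{(N)_{2s}}\ge\Big(\frac{p\gamma}{2e^2sN}\Big)^s.$$

Given that $1,\dots,s$ are good, the proportion of $G$ among the remaining balls, if any remain, is $(\gamma-s)/(N-2s)\le\gamma/N$. By exchangeability, the bound $Y\le2^Z$, and Hoeffding's comparison,

$$\frac{\mathbf EY^2}{\mathbf EY}=\mathbf E(Y\mid1,\dots,s\text{ are good})\le2^s(1+\gamma/N)^{p-s}\le(2e)^s.$$

Consequently,

$$\mathbf P\{Z\ge s\}\ge\frac{(\mathbf EY)^2}{\mathbf EY^2}\ge\Big(\frac{p\gamma}{4e^3sN}\Big)^s\ge\Big(\frac1{8e^3}\min\Big\{1,\frac{2\nu\gamma}{ks}\Big\}\Big)^s.$$

On this event, fix $s$ good indices. With conditional probability at least $2^{-s}$, their signs agree and the rest of $T(v)$ does not have the opposite sign. Then $|T(v)|\ge x$. It remains to note that $16e^3<e^6$. ∎

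Together these estimates reverse Lemma 1.

**Lemma 4.** *Let $v$ be balanced.*

1) *For every $j\le n$, $\ \mathbf P\{|T(v)|\ge v_j^*\}\ge e^{-6}\min\{1,\nu j\}$.*

2) *If $u\ge1$ and $D(v,u)\ge3v_1^*$, then $\mathbf P\{|T(v)|\ge cD(v,u)\}\ge ce^{-u}$.*

*Proof.* If $v_j^*>0$, at least half of the $kj$ balls of largest modulus have a common sign. Lemma 3 gives

$$\mathbf P\{|T(v)|\ge sv_j^*\}\ge\big(e^{-6}\min\{1,\nu j/s\}\big)^s,\qquad1\le s\le\min\{\lceil kj/2\rceil,\mu\}.\tag{4}$$

This is trivial if $v_j^*=0$. Part 1 is the case $s=1$.

For part 2, assume $v\ne0$. If $D=B$, apply Lemma 2 with $\tau=v^*_{\lfloor u/\nu\rfloor+1}$. For this choice $\sigma^2\ge u\tau^2$ and $\sigma\sqrt u\ge B$.

Suppose now that $D=A$. By (2), the indices with $w_j=kj$ form a possibly empty initial segment $\{1,\dots,j_0\}$. Put

$$H_1=k\sum_{i\le j_0}v_i^*,\qquad H_2=\max_jw_jv_j^*.$$

For $j_0<i\le j$, (2) gives $w_jv_i^*\le H_2(1+\log(j/i))$. Since $w_j\le kj$ and $\sum_{i\le j}(1+\log(j/i))\le2j$, we obtain $A\le H_1+2H_2$. Hence one of $H_1,H_2$ is at least $A/3\ge v_1^*$.

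Take $j=j_0$ if $H_1\ge A/3$, and otherwise take an index $j$ attaining $H_2$. In both cases $w_j\ge1$. Set

$$s=\max\{1,\lfloor w_j/7\rfloor\},\qquad\lambda=\log(e+u/(\nu j)).$$

Then $w_j/14\le s\le w_j$ and $w_j\lambda\le u$. Moreover $s(6+\lambda)\le6+u$: for $s=1$ use $\lambda\le u$, and for $s>1$ use $6+\lambda\le7\lambda$.

In the case of $H_2$, we have $\min\{1,\nu j/s\}\ge e^{-\lambda}$ because $s\le u$. Thus (4) yields $\mathbf P\{|T(v)|\ge H_2/14\}\ge e^{-6-u}$.

In the case of $H_1$, the $s$ balls of largest modulus have total modulus at least $H_1/14$. Those of one sign, say $s'\le s$ of them, carry at least $H_1/28$. Apply Lemma 3 to these balls, with both $\gamma$ and $s$ there equal to $s'$. Since $kj=w_j\le u$, we have $\nu/k\ge\nu j/u\ge e^{-\lambda}$. Therefore $\mathbf P\{|T(v)|\ge H_1/28\}\ge e^{-6-u}$. ∎

We can now describe the whole tail of $|S(v)|$. As in [8] and [9], very large values are removed first. For $t>0$ put

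$$\begin{aligned}
F_1(v,t)&=\min\{1,\ \nu\,\#\{i:|v_i|>t\}\},\\
F_2(v,t)&=I\Big\{\nu\Big|\sum_i(v_i-v_i^{[t]})\Big|>t\Big\},\\
F_3(v,t)&=e^{-J},\qquad J=\sup\{u\ge1:D(v^{[t]},u)\le3t\},
\end{aligned}$$

with $\sup\emptyset=1$ and $e^{-\infty}=0$. Let $F=F_1+F_2+F_3$.

**Lemma 5.** *For balanced $v$ and all $t>0$,*
$$\tfrac13\mathbf P\{|S(v)|>76t\}\le F(v,t)\le C\,\mathbf P\{|S(v)|\ge ct\}.$$

*Proof.* Let $\mathcal E$ be the event that none of the first $\mu$ draws has modulus greater than $t$. Then $\mathbf P(\mathcal E^c)\le F_1$, and on $\mathcal E$,

$$|S(v)-S(v^{[t]})|=\nu\Big|\sum_i(v_i-v_i^{[t]})\Big|.$$

The first inequality is trivial if $F_2=1$ or the set defining $J$ is empty. Otherwise it follows from Lemma 1, which gives $\mathbf P\{|S(v^{[t]})|>75t\}\le3e^{-J}$.

For the second inequality we bound each $F_i$, passing from $T$ to $S$ by Proposition 2. The term $F_1$ is covered by Lemma 4(1). If $J<\infty$, then $D(v^{[t]},J+1)>3t$, so Lemma 4(2) applied to $v^{[t]}$ covers $F_3$.

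Finally, let $F_2=1$. If $F_1\ge1/4$, the bound for $F_1$ suffices. If $\nu\sum_i(v_i^{[t]})^2\ge t^2/16$, apply Lemma 2 with $\tau=t$ and $u=1/16$. In the remaining case, Chebyshev's inequality gives $\mathbf P\{|S(v^{[t]})|\ge t/2\}\le1/4$. Then $\mathcal E\cap\{|S(v^{[t]})|<t/2\}$ has probability at least $1/2$, and $|S(v)|\ge t/2$ on this event. ∎

The last two lemmas are needed only for the corollaries. In them, $m(n)=n$ and $2\le k(n)\le\infty$, so that $\mu=n$ and $\nu=1$. Fix $0<\alpha<2$. For $n\ge16$ put

$$\kappa(n)=\min\Big\{k(n),\frac{\log n}{\log\log n}\Big\},\qquad q(n)=\frac{\log n}{\kappa(n)\log\kappa(n)},\qquad\beta_n=\frac{n^{1/\alpha}}{\kappa(n)},\qquad z_n=\frac{\beta_n}{q(n)}.$$

Note that $2\le\kappa(n)\le\log n$ and $1\le q(n)\le\log n$. For real $x\ge0$, define $\kappa(x)$ and $q(x)$ as their values at $\max\{16,\lceil x\rceil\}$. Set

$$\phi_n(x)=\min\Big\{q(n)\frac{x^2}{\beta_n^2},\frac x{\beta_n},1\Big\},\qquad
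\Psi(x)=(x\kappa(x))^\alpha\times\begin{cases}1,&\alpha<1,\\ \log(eq(x)),&\alpha=1,\\ q(x)^{\alpha-1},&\alpha>1.\end{cases}$$

**Lemma 6.** *Let $n\ge16$ and $v\in\mathbb R^n$.*

1) *If $\delta:=\sum_i\phi_n(|v_i|)<1$, then $D(v,\log n)\le3\sqrt\delta\,n^{1/\alpha}$.*

2) *$A(v,\log n)\ge\frac16\kappa(n)\sum_{i\le\lceil q(n)\rceil}v_i^*$.*

*Proof.* Take $u=\log n$ and suppress the dependence on $n$. Since $\kappa\le e+\kappa\log\kappa\le\kappa^3$, we have $\kappa q/3\le g(q)\le\kappa q$. Thus $w_{\lceil q\rceil}\ge\kappa q/3$, which proves part 2 because $\lceil q\rceil\le2q$.

Next, $w_j\le j\min\{k,g(1)\}\le\kappa j$. Using this for $j\le q$, and (2) for $j>q$, we also get $w_j\le2\kappa\sqrt{qj}$ for all $j$.

If $\delta<1$, then all $|v_i|<\beta$, and

$$\sum_{|v_i|>z}|v_i|\le\delta\beta,\qquad\sum_{|v_i|\le z}v_i^2\le\delta\beta^2/q.$$

Hence $\sum_{i\le j}v_i^*\le\delta\beta+\beta\sqrt{j\delta/q}$, so $A\le\kappa\beta(\delta+2\sqrt\delta)$. At most $\delta q\le\log n$ coordinates exceed $z$ in modulus, and these do not enter $B$. Therefore

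$$B^2\le\frac{\delta\beta^2\log n}{q}=\delta n^{2/\alpha}\frac{\log\kappa}{\kappa}\le\delta n^{2/\alpha}.\qquad∎$$

The regularity assumption in the corollaries is that, for some constant $K$,

$$K^{-1}\kappa(n)\le\kappa(n')\le K\kappa(n)\qquad\text{whenever }16\le n\le n'\le n^2.\tag{5}$$

It holds if $k(n)$ is bounded, if $k(n)$ has the order of a positive power of $\log n$, or if $k(n)\ge c\log n/\log\log n$. From now on, constants may depend on $\alpha$ and the sequence $k$, and $\asymp$ means equality up to such constant factors. Iterating (5) shows that, for fixed $0<a<b$ and large $x$,

$$\kappa(y)\asymp\kappa(x),\qquad q(y)\asymp q(x)\qquad\text{uniformly for }x^a\le y\le x^b.\tag{6}$$

**Lemma 7.** *Assume (5). For all sufficiently large $x$, with sums over $n=2^l$, $l\ge4$,*

$$\sum n\phi_n(x)\le C\Psi(x),\qquad\sum n\phi_n(x)^2\le C(x\kappa(x))^\alpha,$$
$$\sum n\min\{x/\beta_n,1\}\,I\{x\ge2z_n\}\ge c\Psi(x).$$

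*The first two sums are bounded on bounded sets.*

*Proof.* Fix $b>2\alpha/(2-\alpha)$. In the first two sums, the terms with $n<x^{\alpha/2}$ contribute at most $2x^{\alpha/2}$. Those with $n>x^b$ contribute at most $x^2\sum_{n>x^b}n^{1-2/\alpha}\log^3n=O(1)$, the sum again being dyadic.

For the remaining terms, put $t=n^{1/\alpha}/(x\kappa(x))$ and $q=q(x)$. Then $n=(x\kappa(x))^\alpha t^\alpha$, and $x/\beta_n\asymp1/t$ by (6). The values of $t$ form a geometric progression with ratio $2^{1/\alpha}$. As $x\to\infty$, its first term tends to zero and its last term eventually exceeds $q$.

After division by $(x\kappa(x))^\alpha$, the terms of the first two sums are at most constant multiples of

$$t^\alpha\min\{qt^{-2},t^{-1},1\}\qquad\text{and}\qquad t^\alpha\min\{t^{-2},1\},$$

respectively. The terms of the third are at least a constant multiple of $t^\alpha\min\{t^{-1},1\}I\{t\le c_0q\}$, for some $c_0>0$. Summing the geometric series over $t\le1$, $1<t\le q$, and $t>q$ gives the three bounds. The last assertion follows from monotonicity in $x$. ∎

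## 4. Criteria for complete convergence of the dependent bootstrap mean

We return to arbitrary $m(n)$ and $k(n)\le\infty$. Recall that $\mu_n=\min\{m(n),nk(n)-m(n)\}$ and $\nu_n=\mu_n/n$. Let $M_n$ be a sample median of $X_1,\dots,X_n$. Both theorems hold for each fixed $\omega$, so their almost sure versions follow at once.

**Theorem 1.** *Let $\{X_n\}$ be any sequence of random variables, let $a_n>0$, and fix $\omega$. Given real numbers $\theta_n$, let $Y_{n,1}\ge\dots\ge Y_{n,n}$ be the ordered values of $|X_i(\omega)-\theta_n|$, $i\le n$. Consider the conditions*

$$\frac1{m(n)a_n}\max_{j\le n}\left[\min\Big\{jk(n),\ \mu_n,\ \frac{\log n}{\log\big(e+\frac{\log n}{j\nu_n}\big)}\Big\}\cdot\frac1j\sum_{i\le j}Y_{n,i}\right]\to0,\tag{I}$$

$$\frac{\nu_n\log n}{m(n)^2a_n^2}\sum_{(\log n)/\nu_n<i\le n}Y_{n,i}^2\to0.\tag{II}$$

*The following statements are equivalent:*

(a) *$\sum_nn^rQ_n(\varepsilon)<\infty$ for all real $r$ and all $\varepsilon>0$;*

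(b) *$nQ_n(\varepsilon)\to0$ for all $\varepsilon>0$;*

(c) *conditions* (I) *and* (II) *hold with $\theta_n=M_n(\omega)$;*

(d) *conditions* (I) *and* (II) *hold for some sequence $\theta_n$.*

**Theorem 2.** *In the same setting, let $\rho_n\ge0$ be arbitrary and put $V_n=(X_i(\omega)-M_n(\omega))_{i\le n}$. Then $\sum_n\rho_nQ_n(\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if the three series*

$$\sum_n\rho_nF_i\big(V_n,\varepsilon m(n)a_n\big),\qquad i=1,2,3,$$

*converge for all $\varepsilon>0$. Here $F_1,F_2,F_3$ are the functions defined before Lemma 5.*

Before the proofs, we compare these statements with the theorem of [19].

*Remarks.* 1. The minimum in (I) is at most $\log n$, and $\nu_n\le m(n)/n$. Thus (i) implies (I) and (ii) implies (II), with $\theta_n=0$. The choice $\theta_n=\overline X_n$ likewise recovers the centered version in [19, Remark 4].

2. Conditions (I) and (II) gain over (i) and (ii) in four ways. The factor $\log n$ in (i) is divided by a second logarithm. It is also capped by the number of available balls. The largest observations are removed from the sum of squares. Finally, the resample size is replaced by $\mu_n$ in the variance, which matters when almost the whole urn is drawn.

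3. By (b), convergence for $r=1$ and all $\varepsilon$ implies convergence for every $r$. No smaller $r$ has this property. Take $m(n)=1$, $X_1=1$, and $X_i=0$ for $i>1$. Let $a_n=1$ if $n$ is a power of 2, and $a_n=n$ otherwise. For $0<\varepsilon<1$ and large $n$, $Q_n(\varepsilon)$ equals $1/n$ at powers of 2 and vanishes elsewhere. The series converges exactly when $r<1$.

4. Theorem 2 with $\rho_n=n^r$ settles each of the remaining rates. These include the Hsu–Robbins–Erdős case $r=0$ and the Spitzer case $r=-1$.

*Proof of Theorem 1.* Put $b_n=m(n)a_n$. For $n\ge3$, let $v=(X_i(\omega)-\theta_n)_{i\le n}$ and $D_n=D(v,\log n)$. Conditions (I) and (II) together say that $D_n/b_n\to0$. The implications (a)⇒(b) and (c)⇒(d) are immediate.

Assume (d), and fix $K\ge1$ and $\varepsilon>0$. By (3), $25D(v,K\log n)<\varepsilon b_n$ for large $n$. Proposition 1 and Lemma 1 give $Q_n(\varepsilon)\le3n^{-K}$. Since $K$ is arbitrary, (a) follows.

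Assume (b), and take $\theta_n=M_n(\omega)$, so that $v$ is balanced. If $D_n\ge3v_1^*$, apply Lemma 4(2). Otherwise apply Lemma 4(1) with $j=1$, recalling that $\nu_n\ge1/n$. In both cases Proposition 2 gives

$$\mathbf P\{|S(v)|\ge cD_n\}\ge c/n.$$

For each $\varepsilon>0$, condition (b) therefore forces $cD_n<\varepsilon b_n$ for all large $n$. This proves (c). ∎

*Proof of Theorem 2.* By Proposition 1 and Lemma 5,

$$\tfrac13Q_n(77\varepsilon)\le F\big(V_n,\varepsilon m(n)a_n\big)\le CQ_n(c\varepsilon).$$

Multiply by $\rho_n$ and sum. ∎

For $m(n)=n$ and $a_n=n^{1/\alpha-1}$, property (1) reads

$$\sum_nn^r\,\mathbf P\Big\{\Big|\sum_{j=1}^n\big(\widehat X_{n,j}^{(\omega)}-\overline X_n(\omega)\big)\Big|\ge\varepsilon n^{1/\alpha}\Big\}<\infty\quad\text{for all }r\text{ and all }\varepsilon>0.\tag{7}$$

The first corollary gives the exact form of the corollary of [19].

**Corollary 1.** *Let $0<\alpha<2$, $m(n)=n$, and $2\le k(n)\le\infty$, and assume (5). If $\mathbf E\Psi(|X|)<\infty$, then (7) holds a.s. for every sequence of random variables distributed as $X$. If $\mathbf E\Psi(|X|)=\infty$, there is such a sequence for which (7) fails a.s.*

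*Proof.* Put $\Delta_l=\sum_{i\le2^l}\phi_{2^l}(|X_i|)$. By (6), $\phi_n\le C\phi_{2^l}$ for $2^{l-1}<n\le2^l$ and large $l$. Lemma 6(1) and Theorem 1 with $\theta_n=0$ thus show that

$$\Delta_l\to0\quad\text{implies (7)}.\tag{8}$$

If $\mathbf E\Psi(|X|)<\infty$, Lemma 7 gives $\sum_l\mathbf E\Delta_l<\infty$. Hence $\Delta_l\to0$ a.s., which proves the first assertion.

Now let $\mathbf E\Psi(|X|)=\infty$. We construct the sequence on the blocks $(n/2,n]$, where $n=2^l$ and $l$ is large. The finitely many earlier terms are independent copies of $X$. For integers $s\ge0$ with $2^s\le q(n)$, define

$$\Gamma_0=\{x:|x|\ge\beta_n\},\qquad\Gamma_s=\{x:2^{-s}\beta_n\le|x|<2^{1-s}\beta_n\}\quad(s\ge1),$$

and put $\pi_s=\mathbf P\{X\in\Gamma_s\}$. The union $\Gamma$ of these sets contains $\{|x|\ge2z_n\}$ and is contained in $\{|x|\ge z_n\}$. In particular, we may assume $\sum_s\pi_s\le1/2$. By the third bound in Lemma 7, the numbers

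$$P_l=\frac n2\sum_s2^{-s}\pi_s$$

have infinite sum. Put $\zeta=1/\max\{1,P_l\}$.

For each $s$, partition the block into groups of size $2^s$. From all these groups select at most one, giving each group of size $2^s$ probability $\zeta\pi_s$. The total probability of a selection is $\min\{1,P_l\}$. Make the selections independently in different blocks.

Given the selections, let the variables be independent. Those in a selected group of size $2^s$ have the law of $X$ conditioned on $\Gamma_s$. All others in the block have the law

$$\frac{\mathbf P\{X\in\cdot\}-\zeta\,\mathbf P\{X\in\cdot\cap\Gamma\}}{1-\zeta\sum_s\pi_s}.$$

Each $X_i$ is then distributed as $X$.

Choose $K$ with $\mathbf P\{|X|>K\}\le1/8$. An unselected variable exceeds $K$ in modulus with conditional probability at most $1/4$. Only $O(\log^2n)$ of the first $n$ variables are selected. The strong law for independent bounded variables therefore gives $|M_n|\le K$ eventually, a.s.

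By the Borel–Cantelli lemma, a.s. infinitely many blocks contain a selected group. At the endpoint $n$ of each sufficiently late such block, the $\lceil q(n)\rceil$ largest values of $|X_i-M_n|$ sum to at least $\beta_n-Kq(n)\ge\beta_n/2$. Lemma 6(2) gives $A(V_n,\log n)\ge n^{1/\alpha}/12$. Thus (c) of Theorem 1 fails a.s. ∎

The sequence just constructed makes moderately large observations occur together. Under pairwise independence a weaker condition can suffice.

**Corollary 2.** *Let $0<\alpha<2$, $m(n)=n$, and $2\le k(n)\le\infty$, and assume (5). Let the $X_n$ be pairwise independent and distributed as $X$. Then (7) holds a.s. if and only if*

$$\mathbf E\big(|X|\kappa(|X|)\big)^\alpha<\infty\tag{9}$$

*and, in the case $\alpha>1$, also*

$$\Psi(x)\,\mathbf P\{|X|>x\}\to0\qquad(x\to\infty).\tag{10}$$

*Proof. Sufficiency.* For $\alpha<1$ this follows from Corollary 1, so let $\alpha\ge1$. Pairwise independence, (9), and Lemma 7 give $\sum_l\operatorname{Var}\Delta_l<\infty$. Hence $\Delta_l-\mathbf E\Delta_l\to0$ a.s. By (8), it remains to prove that $n\mathbf E\phi_n(|X|)\to0$.

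Fix $0<\gamma<1/\alpha-1/2$, so that $n\phi_n(n^\gamma)\to0$. If $\alpha=1$, then (6) gives

$$n\phi_n(x)\le\min\{\kappa(n)x,n\}\le Cx\kappa(x),\qquad x>n^\gamma,$$

and (9) completes the argument.

If $\alpha>1$, then (6) and (10) give $\mathbf P\{|X|>x\}=o(1)\,x^{-\alpha}\kappa(n)^{-\alpha}q(n)^{1-\alpha}$ uniformly for $n^\gamma\le x\le\beta_n$. Moreover,

$$\int_0^{\beta_n}\phi_n'(x)x^{-\alpha}\,dx\le\frac{Cz_n^{-\alpha}}{q(n)}=\frac{C\kappa(n)^\alpha q(n)^{\alpha-1}}n.$$

Consequently,

$$n\mathbf E\phi_n(|X|)\le n\phi_n(n^\gamma)+n\int_{n^\gamma}^{\beta_n}\phi_n'(x)\,\mathbf P\{|X|>x\}\,dx\to0.$$

*Necessity.* The strong law for pairwise independent, identically distributed variables [7], applied to indicators, shows that $M_n$ is a.s. bounded. Let $W_n$ be the sum of the $\lceil q(n)\rceil$ largest values of $|X_1|,\dots,|X_n|$. Since $q(n)=o(\beta_n)$, Theorem 1 and Lemma 6(2) imply

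$$W_n/\beta_n\to0\quad\text{a.s.}\tag{11}$$

In particular, $|X_n|/\beta_n\to0$ a.s. The Borel–Cantelli lemma for pairwise independent events gives $\sum_n\mathbf P\{|X|>\beta_n\}<\infty$. By (6), for large $x$ and a small constant $c$, every $n$ between $x^{\alpha/2}$ and $c(x\kappa(x))^\alpha$ satisfies $\beta_n<x$. This proves (9).

We have $y\kappa(y)\ge cx\kappa(x)$ for $y\ge x$ and large $x$: use (6) if $y\le x^2$, while the case $y>x^2$ is immediate. Hence (9) implies

$$(x\kappa(x))^\alpha\,\mathbf P\{|X|>x\}\to0.\tag{12}$$

Suppose that $\alpha>1$ and $\Psi(x)\mathbf P\{|X|>x\}\ge\delta>0$ along some sequence $x\to\infty$. By (12), $q(x)\to\infty$ along this sequence. For $n=\lceil(x\kappa(x)q(x))^\alpha\rceil$ we have

$$q(n)\asymp q(x),\qquad\beta_n\asymp xq(x),\qquad n\mathbf P\{|X|>x\}\ge\delta q(x).$$

By Chebyshev's inequality, with probability tending to one at least $\delta q(x)/2$ of the first $n$ observations exceed $x$ in modulus. On this event $W_n\ge c\min\{1,\delta\}\beta_n$, contradicting (11). Thus (10) holds. ∎

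If $k(n)$ is bounded, then $\kappa(x)\asymp1$ and $q(x)\asymp\log x$. If $k(n)\ge c\log n/\log\log n$, then $\kappa(x)\asymp\log x/\log\log x$ and $q(x)\asymp1$, so (10) follows from (9) through (12). Substitution in the two corollaries gives the table in Section 1.

## REFERENCES

[1] S. E. Ahmed, D. Li, A. Rosalsky, and A. Volodin, *On the asymptotic probability for the deviations of dependent bootstrap means from the sample mean*, Lobachevskii J. Math., 18 (2005), pp. 3–20.

[2] R. Bardenet and O.-A. Maillard, *Concentration inequalities for sampling without replacement*, Bernoulli, 21 (2015), pp. 1361–1385.

[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[4] S. Csörgő, *Rates in the complete convergence of bootstrap means*, Statist. Probab. Lett., 64 (2003), pp. 359–368.

[5] S. Csörgő and A. Rosalsky, *A survey of limit laws for bootstrapped sums*, Int. J. Math. Math. Sci., 2003, no. 45, pp. 2835–2861.

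[6] B. Efron, *Bootstrap methods: Another look at the jackknife*, Ann. Statist., 7 (1979), pp. 1–26.

[7] N. Etemadi, *An elementary proof of the strong law of large numbers*, Z. Wahrsch. Verw. Gebiete, 55 (1981), pp. 119–122.

[8] M. G. Hahn and M. J. Klass, *Approximation of partial sums of arbitrary i.i.d. random variables and the precision of the usual exponential upper bound*, Ann. Probab., 25 (1997), pp. 1451–1470.

[9] P. Hitczenko and S. Montgomery-Smith, *Measuring the magnitude of sums of independent random variables*, Ann. Probab., 29 (2001), pp. 447–466; arXiv:math/9909054.

[10] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[12] D. Li, A. Rosalsky, and S. E. Ahmed, *Complete convergence of bootstrapped means and moments of the supremum of normed bootstrapped sums*, Stochastic Anal. Appl., 17 (1999), pp. 799–814.

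[13] T. Mikosch, *Almost sure convergence of bootstrapped means and U-statistics*, J. Statist. Plann. Inference, 41 (1994), pp. 1–19.

[14] S. J. Montgomery-Smith, *The distribution of Rademacher sums*, Proc. Amer. Math. Soc., 109 (1990), pp. 517–522.

[15] A. Rosalsky and Y. Wu, *Complete convergence theorems for normed row sums from an array of rowwise pairwise negative quadrant dependent random variables with application to the dependent bootstrap*, Appl. Math., 60 (2015), pp. 251–263.

[16] R. J. Serfling, *Probability inequalities for the sum in sampling without replacement*, Ann. Statist., 2 (1974), pp. 39–48.

[17] S. Shekhar and A. Ramdas, *Tighter confidence intervals under without replacement sampling via empirical rate functions*, preprint, arXiv:2603.14423, 2026.

[18] W. Smith and R. L. Taylor, *Consistency of dependent bootstrap estimators*, Amer. J. Math. Management Sci., 21 (2001), pp. 359–382.

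[19] A. Volodin, M. Ordóñez Cabrera, and T. C. Hu, *Convergence rate of the dependent bootstrapped means*, Theory Probab. Appl., 50 (2006), pp. 337–346.
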